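# Optimality of Residuals-Based Sample Average Approximation without Consistent Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study residuals-based sample average approximation (SAA) for stochastic programs with covariates when the sample is too small to estimate the regression function consistently. The benchmark is the best decision rule that can be built from the same data, including rules trained end to end. For homoscedastic errors and arbitrary priors, we determine exactly when this benchmark is attained asymptotically. SAA with the in-sample residuals of the best predictor attains it if and only if that predictor is consistent. SAA with leave-one-out residuals needs no consistency. Over convex symmetric regression classes, it turns every predictor of asymptotically smallest mean squared error into an optimal rule for every Lipschitz stochastic program if and only if every large set of nearly orthogonal functions in the class contains two that are nearly independent. This condition holds, uniformly in the number of covariates, for broad families of non-Gaussian linear, nonlinear-feature and additive models. Sufficiency follows from a prior-free finite sample inequality: any rule that beats leave-one-out SAA can be converted into a better predictor.

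## 1 Introduction

A decision-maker who observes covariates $X=x$ before choosing $z\in\mathcal Z$ would like to solve

$$\min_{z\in\mathcal Z}\ \mathbb E[c(z,Y)\mid X=x],\tag{SP}$$

but has only $n$ past observations of $(X,Y)$. Kannan, Bayraksan and Luedtke [1] analyze three approximations to (SP). Each fits a regression model and adds its residuals to the point prediction to obtain scenarios. The empirical residuals-based SAA (ER-SAA) uses in-sample residuals. The jackknife and jackknife+ versions (J-SAA and J+-SAA) use leave-one-out residuals.

The jackknife versions were designed for limited data, and the experiments in [1] show their benefit when $n$ is comparable to the number of covariates $d_x$. The theory in [1] does not reach this regime. It requires the regression error to vanish, and it gives guarantees of the same form for all three methods.

When the regression error does not vanish, one cannot expect to solve (SP). The relevant question is whether anything does better *with the same data*. There is good reason to expect that something does. An out-of-sample residual is the sum of noise and estimation error. Pooling residuals treats the estimation error as independent of the new covariate, although it is a function of that covariate. A rule trained directly on the decision cost might exploit this dependence.

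We characterize the regression classes in which it cannot do so once the predictor is as accurate as the data allow. In these classes prediction and optimization separate, even though the predictor may remain far from the truth. One predictor, trained for squared error, and its leave-one-out residuals suffice for every downstream problem.

### 1.1 Relation to existing literature

Residuals-based scenarios were used by Ban et al. [2] and analyzed in general in [1]. Robust and decision-dependent extensions [3, 4] also obtain optimality from consistent regression. End-to-end learning [5, 6] instead trains on the decision cost. Hu et al. [7] and Elmachtoub et al. [8] show that estimating first can be preferable in well-specified models. Ho-Nguyen and Kılınç-Karzan [9] bound decision risk by prediction risk, and Hong et al. [10] compare rates for predictive and generative methods. These analyses measure regret against a decision-maker who knows the distribution. In a different limited-data model, Gupta and Rusmevichientong [11] show that estimating first can be suboptimal.

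The closest statistical work is that of Steinberger and Leeb [12]. They show that leave-one-out residuals of a stable algorithm estimate its prediction error distribution even without consistency. El Karoui and Purdom [13] document the failure of in-sample residuals in high dimensions, and Barber et al. [14] prove assumption-free coverage for the jackknife+. These results concern validity, and do not compare decisions with those of arbitrary competing rules. Barbier et al. [15] determine Bayes-optimal prediction errors for designs and priors with i.i.d. entries. Our results allow arbitrary priors and unknown non-Gaussian errors, assume no stability, and give necessary and sufficient conditions.

We use several known ideas. Converting a detectable defect of a predictor into a decrease in squared loss underlies multicalibration and omniprediction [16–18]. For binary outcomes, the setting of those papers, the mean determines the distribution. Here the issue is whether a defect in the *shape* of the residual distribution implies a defect in the mean. Our decoupling condition is related to dimension reduction for Gaussian functions [19]. We also use the link between averaging and stability [20], a telescoping argument in the spirit of [21], the shuffling method for sample amplification [22], and a transportation inequality of Liu [23].

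### 1.2 Summary of main contributions

1. We characterize when J-SAA and J+-SAA convert optimal prediction into optimal decisions (Theorem 3).
2. We show that ER-SAA with the best predictor is optimal only under consistency (Theorem 4). Together, these results identify what the jackknife gains.
3. We prove a finite sample, prior-free reduction from better decisions to better predictions (Theorem 5). Consequently, every decision rule is nearly dominated by a J-SAA rule, simultaneously over all instances (Corollary 7).
4. We verify our condition with constants independent of $d_x$ for broad classes of models (Appendix B).

## 2 Data-driven SAA frameworks

We consider the homoscedastic model of [1],

$$Y=f^*(X)+\varepsilon\in\mathbb R^{d_y},$$

where $\varepsilon$ has mean zero and is independent of $X\sim P_X$. Fix $d_y$, $B>0$ and $q>2$. A *model* is a pair $(\mathcal F,P_X)$, where $\mathcal F$ is a nonempty closed convex subset of $L^2(P_X;\mathbb R^{d_y})$ whose members have $L^q$-norm at most $B$. An *instance* of the model is a pair $(f^*,P_\varepsilon)$ with $f^*\in\mathcal F$ and $\mathbb E\|\varepsilon\|^q\le B^q$. The data $\mathcal D_n=\{(x^i,y^i)\}_{i=1}^n$ and the new pair $(X,Y)$ are i.i.d. given the instance.

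A regression method produces $\hat f_n$ from $\mathcal D_n$, and $\hat f_{-i}$ from $\mathcal D_n$ with observation $i$ deleted. Its output need not lie in $\mathcal F$. It may be randomized, with one seed shared by all its fits. The three SAAs minimize $\frac1n\sum_i c(z,\hat y^i(x))$ over $z\in\mathcal Z$, where

$$\hat y^i(x)=\begin{cases}\hat f_n(x)+y^i-\hat f_n(x^i)&\text{(ER-SAA)},\\ \hat f_n(x)+y^i-\hat f_{-i}(x^i)&\text{(J-SAA)},\\ \hat f_{-i}(x)+y^i-\hat f_{-i}(x^i)&\text{(J+-SAA)}.\end{cases}$$

We assume that minimizers exist and that ties are broken using only the scenarios.

A *decision rule* $\pi$ is any, possibly randomized, map from $(\mathcal D_n,x)$ to $\mathcal Z$. The cost of a rule and the risk of an estimator $h$ are

$$\mathcal C(\pi)=\mathbb E\,c(\pi(\mathcal D_n,X),Y),\qquad \mathcal E(h)=\mathbb E\|h(X)-f^*(X)\|^2 .$$

Rules and estimators may depend on the model, and on the prior when there is one, but not on the instance. We consider regression methods of finite risk.

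**Assumption 1.** Each $c(z,\cdot)$ is $L$-Lipschitz on $\mathbb R^{d_y}$. For each $\delta\in(0,1]$ there is a map $z\mapsto[z]$ from $\mathcal Z$ to a subset of size $N_z=N_z(\delta)<\infty$ such that $|c(z,y)-c([z],y)|\le LB\delta$ for all $z,y$.

No convexity is required. The projection of scenarios onto a convex support in [1] can be absorbed into $c$.

**Example 1 (Two-stage stochastic programs).** Let $c(z,y)=c_z^{\mathsf T}z+V(y-Az)$, where $V$ is the everywhere finite value function of a linear program in its right-hand side. Let $\mathcal Z\subset\mathbb R^{d_z}$ be compact, possibly with integrality constraints. Assumption 1 holds with $\log N_z=O(d_z\log(2/\delta))$.

**Example 2 (Newsvendor problems).** For a unit vector $v$, $\tau\in(0,1)$ and $M>0$, let $\mathcal Z=[-M,M]$ and $c(z,y)=\tau(v^{\mathsf T}y-z)_++(1-\tau)(z-v^{\mathsf T}y)_+$.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. The Wasserstein distance of order $p$ is $\mathcal W_p$. As in [1], all functions and selections are taken to be measurable.

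## 3 Analysis of the residuals-based SAAs

Section 3.1 introduces the remaining assumptions. Section 3.2 presents the two characterizations, and Section 3.3 gives the underlying finite sample results. Omitted proofs are in Appendix A.

### 3.1 Preliminary results

For a function $u$ and a finite-valued statistic $T=T(X)$, define

$$\operatorname{dep}(u;T)=\sum_t\mathbb P\{T=t\}\;\mathcal W_1\big(\operatorname{law}(u(X)\mid T=t),\ \operatorname{law}(u(X))\big).$$

This vanishes exactly when $u(X)$ and $T$ are independent. It is positively homogeneous in $u$, and $|\operatorname{dep}(u;T)-\operatorname{dep}(u';T)|\le2\|u-u'\|_2$. If $X'$ is an independent copy of $X$ and each $\psi(t,\cdot)$ is $L$-Lipschitz, then

$$|\mathbb E\psi(T(X),u(X))-\mathbb E\psi(T(X),u(X'))|\le L\operatorname{dep}(u;T).\tag{1}$$

**Assumption 2 (Decoupling, with parameters $N\in\mathbb N$, $a\ge1$, $r>0$, $\eta\ge0$).** For each statistic $T$ with at most $N$ values, there is a self-adjoint operator $K_T$ on $L^2(P_X;\mathbb R^{d_y})$ with $0\preceq K_T\preceq I$ and $\operatorname{tr}K_T\le r$ such that

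$$\operatorname{dep}(u;T)\le a\langle u,K_Tu\rangle^{1/2}+\eta\qquad\text{for all }u\in\mathcal F-\mathcal F.$$

In words, an estimation error can depend on $T$ only by correlating with about $r$ functions determined by $T$. This does not require $\mathcal F$ to be small. For linear models whose whitened covariates have a bounded Poincaré constant, it holds with $a=2$, $\eta=0$ and $r=O(d_y\log^2N)$, whatever the value of $d_x$.

**Assumption 3.** There is a nonincreasing function $p_0:[0,\infty)\to(0,\infty)$ such that every error distribution under consideration satisfies $P_\varepsilon(de)\ge p_0(\|e\|)\,de$.

We record two standard facts. First, for $\delta\in(0,1]$, project $y\in\mathbb R^{d_y}$ onto the ball of radius $B/\delta$ and round it to a $B\delta$-net of that ball. This gives a map $y\mapsto[y]$ with at most $(3/\delta^2)^{d_y}$ values. Since $(t-A)_+\le t^2/(4A)$,

$$\mathbb E\|g(X)-[g(X)]\|\le2B\delta\qquad\text{for all }g\in\mathcal F.\tag{2}$$

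Second, if $R_1,\dots,R_m$ are i.i.d. with $\mathbb E\|R_1\|^2\le5B^2$, then for every fixed $b$,

$$\mathbb E\sup_z\Big|\frac1m\sum_{j}c(z,b+R_j)-\mathbb Ec(z,b+R_1)\Big|\le2LB\delta+7LB\sqrt{\frac{\log(2N_z)}m}.\tag{3}$$

To see this, replace $z$ by $[z]$. Then apply symmetrization and Massart's finite class lemma to the functions $c([z],b+R)-c([z],b)$, which are bounded in absolute value by $L\|R\|$.

The next lemma shows that the part of the estimation error measured by $K_T$ can be removed with few observations.

**Lemma 1.** Fix $g\in\mathcal F$ and an operator $0\preceq K\preceq I$ with $\operatorname{tr}K\le r$. There is an estimator $g^+$ based on $m$ observations such that, for every instance and with $u=f^*-g$,

$$\mathcal E(g^+)\le\|u\|_2^2-\langle u,Ku\rangle+18B^2(r/m)^{1-2/q}.$$

*Proof.* Let $K$ have orthonormal eigenfunctions $\varphi_k$ and eigenvalues $\lambda_k$. Let $w^j$ be the projection of $y^j-g(x^j)$ onto the ball of radius $\rho=3B(m/r)^{1/q}$, and put

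$$g^+=g+\sum_k\lambda_k\Big(\frac1m\sum_{j=1}^m(w^j)^{\mathsf T}\varphi_k(x^j)\Big)\varphi_k .$$

With $\bar w(x)=\mathbb E[w^1\mid x^1=x]$, the mean of $g^+$ is $g+K\bar w$. Its variance is at most $\rho^2\sum_k\lambda_k^2/m\le9B^2(r/m)^{1-2/q}$. By convexity of the square in each eigendirection, its squared bias satisfies

$$\|(I-K)u+K(u-\bar w)\|_2^2\le\langle u,(I-K)u\rangle+\|u-\bar w\|_2^2 .$$

Finally, Jensen's inequality gives

$$\|u-\bar w\|_2^2\le\mathbb E(\|Y-g(X)\|-\rho)_+^2\le(3B)^q\rho^{2-q}=9B^2(r/m)^{1-2/q}.\qquad\square$$

Under Assumption 3, a bounded number of extra observations can be simulated. The proof adapts the shuffling method of [22].

**Lemma 2.** Under Assumption 3, there is a sequence $\omega_k\downarrow0$, depending only on $(p_0,B,q,d_y)$, with the following property. For any estimator $h$ based on $k+j$ observations, there is an $\mathcal F$-valued estimator $h'$ based on $k$ observations such that $\mathcal E(h')\le\mathcal E(h)+4B^2j\omega_k$ for every instance.

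*Proof.* Let $P$ be the law of $(X,Y)$. Let $Q$ be the product of $P_X$ and the uniform law on the unit ball of $\mathbb R^{d_y}$, whose volume we denote by $v_0$. For $A>0$, the restriction of $Q$ to $\{\|f^*(x)\|\le A\}$ has a density $\ell\le\Lambda_A:=1/(v_0p_0(A+1))$ with respect to $P$. The remaining mass is $s\le(B/A)^q$.

Insert a draw from $Q$ at a uniformly random position among $k$ observations. The resulting law is the sum of a measure of mass $s$ and a measure with density $\frac1{k+1}\sum_i\ell(x^i,y^i)$ with respect to $P^{k+1}$. This density has mean $1-s$ and variance at most $\Lambda_A/(k+1)$. The total variation distance to $P^{k+1}$ is therefore at most

$$\omega_k:=\inf_{A>0}\Big\{(B/A)^q+\sqrt{\Lambda_A/(k+1)}\Big\}.$$

After $j$ insertions, the distance to $P^{k+j}$ is at most $j\omega_k$. Apply $h$ to the padded sample and project the result onto $\mathcal F$. Projection does not increase the loss, and the projected loss lies in $[0,4B^2]$. $\square$

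### 3.2 Asymptotic optimality

For a prior $\Pi$ on instances, let $\mathcal C_\Pi$ and $\mathcal E_\Pi$ denote the averaged cost and risk. Let $\mathcal E_k^*$ be the smallest value of $\mathcal E_\Pi$ attainable with $k$ observations. The *excess risk* of a regression method is

$$\Delta_n=\max_{k\in\{n-1,n\}}\big(\mathcal E_\Pi(\hat f_k)-\mathcal E^*_k\big).$$

A *problem sequence* specifies a model and a prior for each $n$, with errors satisfying Assumption 3 for a common $p_0$. In particular, $d_x$ may grow arbitrarily fast. Along such a sequence, regression is *consistent* if $\mathcal E_\Pi(\hat f_n)\to0$ and *efficient* if $\Delta_n\to0$. Rules $\hat z_n$ are *asymptotically optimal* if

$$\mathcal C_\Pi(\hat z_n)-\inf_\pi\mathcal C_\Pi(\pi)\to0,$$

where the infimum is over all decision rules based on $n$ observations.

Efficient methods always exist, since the posterior mean is one. Consistent methods may not. For example, take standard Gaussian covariates with $d_x=2n$, Gaussian errors, and linear coefficients uniform on the unit sphere. The component of the coefficients orthogonal to $x^1,\dots,x^n$ has a symmetric posterior, so $\mathcal E_n^*\ge1/2$. Suitably tuned ridge regression is nevertheless efficient [24].

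Our main result is the following characterization.

**Theorem 3.** Let $\mathfrak M$ be a family of models, each with $\mathcal F=-\mathcal F$. The following are equivalent.

**(a)** Along every problem sequence from $\mathfrak M$, and with every efficient regression method, J-SAA and J+-SAA are asymptotically optimal for every stochastic program satisfying Assumption 1.

**(b)** Statement (a) holds for J-SAA, Gaussian errors and newsvendor problems.

**(c)** For every $N$ and $\eta>0$, there are $a$ and $r$ such that every model in $\mathfrak M$ satisfies Assumption 2.

**(d)** For every $\kappa>0$, there are $k\ge2$ and $\theta>0$ with the following property. In any model of $\mathfrak M$, if $u_1,\dots,u_k\in\mathcal F$ satisfy $|\langle u_j,u_l\rangle|\le\theta$ for all $j\ne l$, then for some $j\neq l$,

$$\mathcal W_1\big(\operatorname{law}(u_j(X),u_l(X)),\ \operatorname{law}(u_j(X))\otimes\operatorname{law}(u_l(X))\big)\le\kappa .$$

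The implication (c)$\Rightarrow$(a) does not require symmetry.

Condition (d) involves only the regression class and the covariates. When it holds, the jackknife-based SAAs match a rule that uses the full posterior distribution, although they access the regression method only through point predictions. When it fails, a single newsvendor problem exposes the failure.

We turn to ER-SAA. Efficiency places no restriction on the values of $\hat f_n$ at the training points when $P_X$ has no atoms, so the predictor must be specified. We take the one that minimizes squared error both in and out of sample.

**Theorem 4.** Along any problem sequence, let $\hat f_n(x)=\mathbb E[f^*(x)\mid\mathcal D_n]$. The following are equivalent.

**(i)** ER-SAA is asymptotically optimal for every stochastic program satisfying Assumption 1.

**(ii)** ER-SAA is asymptotically optimal for every newsvendor problem.

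**(iii)** Regression is consistent, that is, $\mathcal E_n^*\to0$.

Thus consistency, which [1] assumes for all three methods, is necessary for ER-SAA with this predictor. Under condition (d), it can be dropped for the other two.

### 3.3 Finite sample guarantees

The next theorem involves no prior and does not need Assumption 3.

**Theorem 5.** Let $n\ge2$, $m\in[n]$ and $\delta\in(0,1]$. Suppose Assumption 1 holds, and Assumption 2 holds with $N\ge N_z^2(3/\delta^2)^{d_y}$. Put

$$\xi=2\eta+16B\delta+14B\sqrt{\log(2N_z)/m}.$$

Let $\hat z_n$ be the J-SAA or J+-SAA rule of any regression method, and let $\pi$ be any decision rule based on $n$ observations. There is an estimator $\tilde f$ based on $n+m$ observations such that, for every instance,

$$\Gamma:=\tfrac45\mathcal E(\hat f_n)+\tfrac15\mathcal E(\hat f_{n-1})-\mathcal E(\tilde f)+4B^2(r/m)^{1-2/q}\ \ge\ 0$$

and

$$\mathcal C(\hat z_n)-\mathcal C(\pi)\le L\big(35a\sqrt\Gamma+\xi\big).$$

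Up to the remainder terms, $\tilde f$ never predicts worse than the original method, and it predicts better at every instance where $\pi$ makes better decisions. Under Assumption 3, Lemma 2 removes the need for the extra observations.

**Corollary 6.** Under the assumptions of Theorem 5, for every prior $\Pi$,

$$\mathcal C_\Pi(\hat z_n)-\inf_\pi\mathcal C_\Pi(\pi)\le L\Big[35a\Big(\Delta_n+\mathcal E^*_{n-1}-\mathcal E^*_{n+m}+4B^2(r/m)^{1-2/q}\Big)^{1/2}+\xi\Big].$$

The average of $\mathcal E^*_{n-1}-\mathcal E^*_{n+m}$ over $n_0\le n<2n_0$ is at most $(m+1)B^2/n_0$. Under Assumption 3, this difference is at most $4B^2(m+1)\omega_{n-1}$ for every $n$.

*Proof.* Integrate Theorem 5 using Jensen's inequality, $\mathcal E_n^*\le\mathcal E^*_{n-1}$ and $\mathcal E_\Pi(\tilde f)\ge\mathcal E^*_{n+m}$. The sequence $\mathcal E_k^*$ is nonincreasing and lies in $[0,B^2]$, so the bound on the average follows by telescoping. The last claim follows from Lemma 2. $\square$

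Consider Example 1 with a linear model whose whitened covariates have a bounded Poincaré constant. Take $m=\lceil\sqrt{n_0}\rceil$ and $\delta=1/m$, so that $r=O(d_y(d_y+d_z)^2\log^2m)$. Apart from the term $O(L\sqrt{\Delta_n})$, the average gap falls below $\kappa$ once $n_0$ is polynomial in $d_y$, $d_z$ and $LB/\kappa$. This holds for every error distribution with the stated moment bound, and *does not involve $d_x$*. The estimates in [1, Section 3.3], whose benchmark knows the distribution, all grow with $d_x$.

**Remark 1.** The square root of $\Delta_n$ cannot be improved. Let $X$ be a random sign, let the prior put all its mass on $f^*(x)=\theta x$, and take $\hat f\equiv0$ and $c(z,y)=zy$ on $\mathcal Z=\{-1,1\}$. Then $\Delta_n=\theta^2$ and the gap is $|\theta|$.

The last result shows that little is lost by considering only J-SAA rules.

**Corollary 7.** Suppose the assumptions of Theorem 5 and Assumption 3 hold. For every decision rule $\pi$, there is a randomized $\mathcal F$-valued regression method whose J-SAA rule satisfies, for every instance,

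$$\mathcal C(\hat z_n)\le\mathcal C(\pi)+L\Big[80aB\big((m+1)\omega_{n-1}+(r/m)^{1-2/q}\big)^{1/2}+\xi\Big].$$

*Proof.* Regard an estimator based on $n-1$ observations as a regression method that ignores the last observation when given $n$. Start from a fixed $h_0\in\mathcal F$. Given $h_t$, apply Theorem 5 and then Lemma 2 to obtain an $\mathcal F$-valued estimator $h_{t+1}$ based on $n-1$ observations. The corresponding value of $\Gamma$ satisfies

$$\Gamma_t\le\mathcal E(h_t)-\mathcal E(h_{t+1})+4B^2(m+1)\omega_{n-1}+4B^2(r/m)^{1-2/q}.$$

Let the seed choose $t$ uniformly from $\{0,\dots,k-1\}$, where $4/k\le(r/m)^{1-2/q}$. The risks telescope and $\mathcal E(h_0)\le4B^2$. The claim follows from Jensen's inequality and $35\sqrt5\le80$. $\square$

## 4 Conclusion and future work

We have characterized when residuals-based SAA makes the best possible use of limited data. With the best predictor, in-sample residuals do so exactly when regression is consistent. Leave-one-out residuals do so for all priors exactly when orthogonality in the regression class forces independence, in the sense of Theorem 3(d).

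Our results concern expected cost, i.i.d. data and homoscedastic errors. They reduce decision-making to efficient regression, but do not make efficient regression computationally easy. We also make no running-time claim for the estimator in Theorem 5. A characterization for heteroscedastic errors remains open, because rescaling a residual also rescales its estimation error.

## Appendix

Appendix A proves Theorems 5, 3 and 4, in that order. Appendix B verifies the decoupling condition.

## A Omitted proofs

### A.1 Proof of Theorem 5

**Step 1: construction of $\tilde f$.** Let $g$ be the $L^2$-projection of $\hat f_n$ onto $\mathcal F$, and let $u=f^*-g$. Given $\mathcal D_n$ and the random seeds, the statistic

$$T(x)=\big([\hat z_n(x)],\ [\pi(x)],\ [g(x)]\big)$$

is a fixed function with at most $N$ values. Let $K=K_T$.

Independently of everything else, draw a uniform $m$-subset $I\subseteq[n]$ and a uniform $i\in I$. Form $\mathcal D^I$ from $\mathcal D_n$ by replacing the observations indexed by $I$ with the $m$ extra ones. Let $g'$ be the projection onto $\mathcal F$ of the regression fit to $\mathcal D^I$. Let $g^+$ be the estimator of Lemma 1, computed from $g$, $K$ and the extra observations. Define

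$$(h_1,\dots,h_5)=(\hat f_n,\ \hat f_{-i},\ g,\ g',\ g^+),\qquad\tilde f=\tfrac15\textstyle\sum_jh_j .$$

Put $d_{jl}^2=\mathbb E\|h_j-h_l\|_2^2$ and $S=\sum_{j<l}d_{jl}^2$. Expanding squares gives

$$\mathcal E(\tilde f)=\tfrac15\textstyle\sum_j\mathcal E(h_j)-S/25 .$$

We have $\mathcal E(h_2)=\mathcal E(\hat f_{n-1})$ and $\mathcal E(h_3)=\mathcal E(h_4)\le\mathcal E(\hat f_n)$. Lemma 1 gives

$$\mathcal E(h_5)\le\mathcal E(\hat f_n)-\mathbb E\langle u,Ku\rangle+18B^2(r/m)^{1-2/q}.$$

Therefore

$$\Gamma\ge S/25+\mathbb E\langle u,Ku\rangle/5\ge0.\tag{4}$$

**Step 2: the estimation error acts as independent noise.** For $h\in\mathcal F$, let

$$G_h(z;x)=\mathbb E'c\big(z,h(x)+Y'-h(X')\big),$$

where $\mathbb E'$ averages over a fresh pair $(X',Y')$ only. Condition on $\mathcal D_n$ and the seeds, and let $p$ be either $\hat z_n$ or $\pi$. We compare

$$\mathbb Ec(p(X),Y)=\mathbb Ec\big(p(X),g(X)+u(X)+\varepsilon\big)$$

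with

$$\mathbb EG_g(p(X);X)=\mathbb Ec\big(p(X),g(X)+u(X')+\varepsilon\big).$$

By Assumption 1 and (2), replacing $p(X)$ and $g(X)$ by $[p(X)]$ and $[g(X)]$ changes each right-hand side by at most $3LB\delta$. The rounded quantities are functions of $T(X)$, so (1) applies after integrating over $\varepsilon$. The two expressions thus differ by at most $L(\operatorname{dep}(u;T)+6B\delta)$.

Let $\hat G(z;x)$ be the SAA objective minimized by $\hat z_n(x)$. Then

$$G_g(\hat z_n(x);x)-G_g(\pi(x);x)\le2\sup_z|\hat G(z;x)-G_g(z;x)|.$$

Combining these bounds with Assumption 2 and (4), we obtain

$$\mathcal C(\hat z_n)-\mathcal C(\pi)\le2L\big(a\sqrt{5\Gamma}+\eta+6B\delta\big)+2\,\mathbb E\sup_z|\hat G(z;X)-G_g(z;X)|.\tag{5}$$

**Step 3: the leave-one-out scenarios approximate $G_g$.** The objective $\hat G$ is the average over $I$ of $\hat G_I(z;x)=\frac1m\sum_{j\in I}c(z,\hat y^j(x))$. By Jensen's inequality, it suffices to bound the last term of (5) with $\hat G_I$ in place of $\hat G$. Define

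$$\hat G'_I(z;x)=\frac1m\sum_{j\in I}c\big(z,g'(x)+y^j-g'(x^j)\big).$$

Given $(I,i)$, the point $x^i$ is independent of the pair $(\hat f_{-i},g')$. The new point $X$ is independent of all the fits. Hence, for both J-SAA and J+-SAA,

$$\mathbb E\sup_z|\hat G_I(z;X)-\hat G_I'(z;X)|\le L\big(\max\{d_{14},d_{24}\}+d_{24}\big).$$

Given $I$, $\mathcal D^I$, $X$ and the seeds, the residuals $y^j-g'(x^j)$, $j\in I$, are i.i.d. with second moment at most $5B^2$. Thus (3) bounds $\mathbb E\sup_z|\hat G_I'(z;X)-G_{g'}(z;X)|$. Finally,

$$\mathbb E\sup_z|G_{g'}(z;X)-G_g(z;X)|\le2Ld_{34}.$$

By Cauchy–Schwarz and (4), $\max\{d_{14},d_{24}\}+d_{24}+2d_{34}\le3\sqrt S\le15\sqrt\Gamma$. Therefore

$$\mathbb E\sup_z|\hat G(z;X)-G_g(z;X)|\le L\Big(15\sqrt\Gamma+2B\delta+7B\sqrt{\log(2N_z)/m}\Big).$$

Substitute this in (5) and use $2\sqrt5\,a+30\le35a$. $\square$

### A.2 Proof of Theorem 3

We first describe the obstruction that arises when (c) fails. We regard $\mathbb R^{d_y}\times[N]$ as a subset of $\mathbb R^{d_y+1}$.

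**Lemma 8.** If (c) fails, there are $N$ and a law $\mu$ on $\mathbb R^{d_y}\times[N]$ that is not the product of its two marginals, with the following property. For all $k$ and $\theta>0$, some model in $\mathfrak M$ admits a statistic $T$ with values in $[N]$ and functions $u_1,\dots,u_k\in\mathcal F$ such that

$$|\langle u_j,u_l\rangle|\le\theta\quad(j\ne l),\qquad\mathcal W_1\big(\operatorname{law}(u_j(X),T(X)),\mu\big)\le\theta\quad(j\in[k]).$$

*Proof.* Let $N$ and $\eta$ witness the failure. For each integer $s\ge1$, there are a model and a statistic $T$ for which no operator works in Assumption 2 with $a=r=s$. By convexity and symmetry, $\mathcal F-\mathcal F=2\mathcal F$.

For $j=1,\dots,s$, let $K$ be the orthogonal projection onto the span of $u_1,\dots,u_{j-1}$. Since $K$ does not work, we can choose $u_j\in\mathcal F$ with

$$\operatorname{dep}(u_j;T)>s\|Ku_j\|_2+\eta/2 .$$

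Because $\operatorname{dep}(u_j;T)\le2B$, we get $|\langle u_j,u_l\rangle|\le2B^2/s$ for $l<j$.

The laws of $(u_j(X),T(X))$ lie in the set $\mathcal K$ of laws on $\mathbb R^{d_y}\times[N]$ whose first component has second moment at most $B^2$. This set is $\mathcal W_1$-compact. Along a subsequence of $s$, the empirical distributions of these $s$ points of $\mathcal K$ converge weakly. Take $\mu$ in the support of the limit. Along the subsequence, the number of these points in any neighborhood of $\mu$ tends to infinity, which gives the stated property.

It remains to show that $\mu$ is not a product. For a pair $(U,T)$, Kantorovich duality expresses the dependence as

$$\sum_t\ \sup_\psi\ \mathbb E\big[\psi(U)(1\{T=t\}-\mathbb P\{T=t\})\big],$$

with each supremum over 1-Lipschitz functions satisfying $\psi(0)=0$. Convergence in $\mathcal W_1$ provides couplings with $\mathbb E\|U_j-U\|\to0$ and $\mathbb P\{T_j\ne T\}\to0$. Since $|\psi(U)|\le\|U\|$, the expectations then converge uniformly in $\psi$. The dependence is thus continuous on $\mathcal K$, and is at least $\eta/2$ at $\mu$. $\square$

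**(c)$\Rightarrow$(a).** Fix $\delta,\eta>0$, and choose $a,r$ for the value of $N$ required by Theorem 5. For fixed $m$, Corollary 6 bounds the limit superior of the gap by $L[70aB(r/m)^{1/2-1/q}+\xi]$. Let $m\to\infty$, and then $\delta,\eta\to0$.

**(a)$\Rightarrow$(b).** This is immediate.

**(b)$\Rightarrow$(c).** Suppose (c) fails, and let $(U,T)\sim\mu$ be as in Lemma 8. Let $\varepsilon\sim\mathcal N(0,\sigma^2I)$ be independent, with $\sigma>0$ small enough for the moment bound. The Gaussian characteristic function has no zeros, so $U+\varepsilon$ is not independent of $T$.

By the Cramér–Wold theorem, there are a unit vector $v$, a value $t$ of positive probability and a point $z_0$ such that $F_t(z_0)\ne F(z_0)$. Here $F$ and $F_t$ are the distribution functions of $v^{\mathsf T}(U+\varepsilon)$, unconditionally and given $T=t$. Both are continuous and strictly increasing.

Set $\tau=F(z_0)$ and $z_1=F_t^{-1}(\tau)\ne z_0$. Consider the newsvendor problem with these $v,\tau$ and with $M>\max\{|z_0|,|z_1|\}$. Under $\mu$, the best constant decision is $z_0$. Call its cost $c_0$. Choosing $z_1$ when $T=t$ and $z_0$ otherwise costs $c_0-\gamma$ for some $\gamma>0$.

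For each $n$, apply Lemma 8 with $k=\lceil e^{n^2}\rceil$ and $\theta=1/n$. Let the prior be $f^*=u_J$, with $J$ uniform on $[k]$. We claim that $\hat f\equiv0$ is efficient.

Comparison with the data distribution under $f^*=0$ bounds the mutual information between $J$ and $\mathcal D_n$ by $nB^2/(2\sigma^2)$. By Fano's inequality, the posterior probabilities $p_j$ satisfy

$$\mathbb E\max_jp_j\le\frac{nB^2/(2\sigma^2)+\log2}{n^2}\to0 .$$

The excess risk of the zero estimator at sample size $n$ is the expected squared norm of the posterior mean. It satisfies

$$\mathbb E\Big\|\sum_jp_ju_j\Big\|_2^2\le B^2\,\mathbb E\max_jp_j+\theta\to0 .$$

At size $n-1$ the excess risk is no larger, which proves the claim.

With $\hat f\equiv0$, the J-SAA scenarios do not depend on $x$. The decision is then independent of $Y$ given $f^*$, so its cost is at least $c_0-1/n$. The rule that chooses $z_1$ when $T(x)=t$ and $z_0$ otherwise has cost tending to $c_0-\gamma$. Hence (b) fails.

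**(c)$\Rightarrow$(d).** Given $\kappa$, choose $\delta\in(0,1]$ with $8B\delta\le\kappa$. Obtain $a,r$ from (c) with $N\ge(3/\delta^2)^{d_y}$ and $\eta=\kappa/4$. Set $\theta=B^2/k$, and let $u_1,\dots,u_k$ be as in (d). Their Gram matrix has operator norm at most $2B^2$. With $T=[u_1]$, it follows that

$$\sum_j\langle u_j,K_Tu_j\rangle\le2B^2r .$$

Since $\mathcal F\subseteq\mathcal F-\mathcal F$, some $j\ge2$ satisfies

$$\operatorname{dep}(u_j;T)\le aB\sqrt{2r/(k-1)}+\kappa/4 .$$

This is at most $\kappa/2$ when $k$ is large. By (2), the law of $(u_1(X),u_j(X))$ is within $\kappa/2+4B\delta\le\kappa$ of the product of its marginals.

**(d)$\Rightarrow$(c).** Suppose (c) fails. Since $\mu$ is not a product, there are a value $t$, a number $\gamma>0$ and a 1-Lipschitz function $\phi$ with $|\phi|\le1$ such that $\operatorname{Cov}_\mu(\phi(U),1\{T=t\})=2\gamma$. For small $\theta$, the functions of Lemma 8 satisfy

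$$\operatorname{Cov}(\phi(u_j),1\{T=t\})\ge\gamma\qquad\text{for every }j.$$

By Cauchy–Schwarz, the average of any $s=\lceil\gamma^{-2}\rceil$ of the variables $\phi(u_j)$ has variance at least $4\gamma^2$. If all their pairwise covariances were below $\gamma^2$, this variance would be at most $1/s+\gamma^2\le2\gamma^2$. Thus every set of $s$ indices contains a pair with covariance at least $\gamma^2$.

By Ramsey's theorem, taking $k$ large gives arbitrarily large sets of indices in which *every* pair has covariance at least $\gamma^2$. The function $(y,y')\mapsto\phi(y)\phi(y')$ is 2-Lipschitz, so each such pair is at distance at least $\gamma^2/2$ from the product of its marginals. Since $\theta$ can be arbitrarily small, (d) fails with $\kappa=\gamma^2/3$. $\square$

### A.3 Proof of Theorem 4

All expectations in this proof include the prior. The implication (i)$\Rightarrow$(ii) is immediate.

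**(iii)$\Rightarrow$(i).** Lemma 2 gives $\mathcal E^*_{n-1}\to0$. Conditioning on more data reduces squared error, so $\mathbb E\|\hat f_n(x^i)-f^*(x^i)\|^2\le\mathcal E^*_{n-1}$. The $i$th ER-SAA scenario therefore differs from $f^*(X)+\varepsilon^i$ by at most $\sqrt{\mathcal E_n^*}+\sqrt{\mathcal E^*_{n-1}}$ in mean.

By Assumption 1 and (3) with $m=n$, the expected uniform distance between the ER-SAA objective and the objective of (SP) tends to zero. The cost of ER-SAA thus approaches the expected optimal value of (SP), which is a lower bound for every rule. This is the argument of [1, Section 3].

**(ii)$\Rightarrow$(iii).** Suppose that, along a subsequence, some fixed coordinate of $f^*$ has Bayes risk at least $\gamma>0$. Restrict attention to this coordinate, so that all quantities are scalar.

Let $R=Y-\hat f_n(X)$, and let $\hat\varepsilon=y^i-\hat f_n(x^i)$ for a uniformly random index $i$. The $i$th in-sample residual equals $\mathbb E[\varepsilon^i\mid\mathcal D_n]$. Hence

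$$\mathbb E\hat\varepsilon^2\le\mathbb E\varepsilon^2\le\mathbb ER^2-\gamma .$$

We have $\mathbb E|R|^q\le(3B)^q$. Choose $A$, independent of $n$, with $(3B)^qA^{2-q}\le\gamma/2$. With $H(t)=\mathbb P\{\hat\varepsilon\le t\}-\mathbb P\{R\le t\}$, integration by parts gives

$$\gamma/2\le\mathbb E\min\{R^2,A^2\}-\mathbb E\min\{\hat\varepsilon^2,A^2\}=\int_{-A}^A2tH(t)\,dt .$$

By Cauchy–Schwarz, $\int H^2\ge\gamma':=3\gamma^2/(32A^3)$.

Let $F$ be the distribution function of $Y$ given $(\mathcal D_n,X)$, and let $\hat F$ be the empirical distribution function of the ER-SAA scenarios. Then $H(t)=\mathbb E[(\hat F-F)(\hat f_n(X)+t)]$. Jensen's inequality gives $\mathbb E\int(\hat F-F)^2\ge\gamma'$.

Both $Y$ and a random scenario $\hat Y$ have second moment at most $4B^2$. The contribution of $\{|y|>M\}$ to the last integral is therefore at most

$$\mathbb E(|Y|-M)_++\mathbb E(|\hat Y|-M)_+\le2B^2/M.$$

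Set $M=4B^2/\gamma'$, and consider the newsvendor problems on $[-M,M]$ for this coordinate.

Given $(\mathcal D_n,X)$, the expected cost has derivative $F(z)-\tau$ almost everywhere. The optimal rule chooses the $\tau$-quantile of $F$, clipped to $[-M,M]$. For all but finitely many $\tau$, ER-SAA chooses the clipped $\tau$-quantile of $\hat F$. Its gap is then

$$\operatorname{gap}_n(\tau)=\mathbb E\int_{-M}^M(F(y)-\tau)\big(1\{\hat F(y)<\tau\}-1\{F(y)<\tau\}\big)\,dy .$$

Integrating over $\tau$, as in the quantile decomposition of the continuous ranked probability score [25], yields

$$\int_0^1\operatorname{gap}_n(\tau)\,d\tau=\frac12\,\mathbb E\int_{-M}^M(\hat F-F)^2\ge\gamma'/4 .$$

Since $0\le\operatorname{gap}_n\le2M$, the reverse Fatou lemma gives a fixed $\tau$ with $\limsup_n\operatorname{gap}_n(\tau)>0$. Hence (ii) fails. $\square$

## B Some regression models that satisfy our assumptions

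A random vector $W$ has *Poincaré constant* at most $C_P$ if $\operatorname{Var}\psi(W)\le C_P\,\mathbb E\|\nabla\psi(W)\|^2$ for all smooth Lipschitz $\psi$. We use the following result of Liu [23, Theorem 1.1(3)]. If $\mu(dw)=e^{-V(w)}dw$ with $V\in C^1$ has Poincaré constant $C_P$, then for every probability measure $\nu=h\mu$ and every $\alpha\ge1$,

$$\mathcal W_2^2(\nu,\mu)\le2C_P\,\alpha^2(\operatorname{Var}_\mu h)^{1/\alpha}.\tag{6}$$

**Proposition 9.** Suppose $X$ is jointly distributed with a random vector $W$, of any finite dimension, that has Poincaré constant $C_P$ and covariance matrix $\Sigma\succeq\lambda I$, where $\lambda\ge0$. Suppose each $f\in\mathcal F$ satisfies

$$\mathbb E\|f(X)-b-\Theta W\|^2\le\zeta^2$$

for some vector $b$ and some matrix $\Theta$ of Frobenius norm at most $\beta$. Then, for all $N\ge3$ and $s\ge0$ with $\max\{s,\lambda\}>0$, Assumption 2 holds with

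$$a=2,\qquad\eta=8\zeta+2s\beta,\qquad r=\frac{2e\,C_P\,d_y\log^2N}{\max\{s^2,4\lambda\}}.$$

*Proof.* Fix $T$ and put $p_t=\mathbb P\{T=t\}$. The law of $W$ given $T=t$ has density at most $1/p_t$ with respect to the law of $W$. The variance of this density is also at most $1/p_t$. Applying (6) with $\alpha=\log N$, and then Jensen's inequality, gives

$$\sum_tp_t\,\mathcal W_2^2\big(\operatorname{law}(W\mid T=t),\operatorname{law}(W)\big)\le2C_P\alpha^2\sum_tp_t^{1-1/\alpha}\le2e\,C_P\log^2N .$$

If $W$ lacks a smooth positive density, first add independent $\mathcal N(0,\sigma^2I)$ noise. This preserves the density bounds and increases $C_P$ by at most $\sigma^2$. Then let $\sigma\to0$.

Coupling optimally for each $t$, we obtain a copy $W'$ of $W$ that is independent of $T$ and for which $M=\mathbb E(W-W')(W-W')^{\mathsf T}$ satisfies

$$\operatorname{tr}M\le2e\,C_P\log^2N,\qquad M\preceq4\Sigma .$$

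Let $M_1$ be the positive part of $M-s^2I$. Then $M_1\preceq M\preceq M_1+s^2I$ and $s^2\operatorname{rank}M_1\le\operatorname{tr}M$. Using pseudoinverses if necessary, define $A=\frac14\Sigma^{-1/2}M_1\Sigma^{-1/2}$. It follows that

$$0\preceq A\preceq I,\qquad\operatorname{tr}A\le\frac{\operatorname{tr}M}{\max\{s^2,4\lambda\}}.$$

Let $\bar W=\Sigma^{-1/2}(W-\mathbb EW)$. On square-integrable $\mathbb R^{d_y}$-valued random vectors, define $K^\circ(C\bar W)=CA\bar W$ for matrices $C$, and let $K^\circ$ vanish on the orthogonal complement of these vectors. Then $0\preceq K^\circ\preceq I$ and $\operatorname{tr}K^\circ=d_y\operatorname{tr}A\le r$. For $u^\circ=b+UW$, we have $\langle u^\circ,K^\circ u^\circ\rangle=\frac14\operatorname{tr}(UM_1U^{\mathsf T})$. The coupling therefore gives

$$\operatorname{dep}(u^\circ;T)\le\mathbb E\|U(W-W')\|\le\sqrt{\operatorname{tr}(UMU^{\mathsf T})}\le2\langle u^\circ,K^\circ u^\circ\rangle^{1/2}+s\|U\|_F .$$

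Let $K_T$ be the compression of $K^\circ$ to functions of $X$, which obeys the same operator and trace bounds. Every $u\in\mathcal F-\mathcal F$ is within $2\zeta$ in $L^2$ of some $u^\circ$ with $\|U\|_F\le2\beta$. Replacing $u^\circ$ by $u$ changes each of $\operatorname{dep}(\cdot\,;T)$ and $2\langle\cdot,K^\circ\cdot\rangle^{1/2}$ by at most $4\zeta$. This proves the claim. $\square$

Condition (c) of Theorem 3 therefore holds for each of the following families, with $d_x$ unrestricted.

**Linear models.** Let $\mathcal F$ consist of affine functions, and let $X$ be an affine image of an isotropic vector $W$ with bounded Poincaré constant. Take $\lambda=1$ and $s=\zeta=0$. This includes Gaussian covariates with any covariance matrix and linear mixtures of independent log-concave variables.

**Nonlinear features.** Let $f(x)=b+\Theta\Phi(x)$ with $\|\Theta\|_F\le\beta$, where $W=\Phi(X)$ is an $\ell$-Lipschitz image of a standard Gaussian vector. Then $C_P\le\ell^2$ and $\zeta=0$, and $s>0$ may be arbitrarily small. No lower bound on the feature covariance is needed. An example is a fixed Lipschitz neural network of any width applied to standard Gaussian inputs.

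**Additive models with Gaussian copulas.** Let $X_j$ be any function of $G_j$, where $G\sim\mathcal N(0,R)$ and $R\preceq\rho I$ is a correlation matrix. Fix a compact set $\mathcal H$ of mean-zero functions in $L^2(\mathcal N(0,1))$. Suppose each coordinate of each $f(X)$, $f\in\mathcal F$, has the form

$$b+\sum_j\theta_jh_j(G_j),\qquad h_j\in\mathcal H,\quad\sum_j\theta_j^2\le\beta^2 .$$

Choose finitely many mean-zero Lipschitz functions $\psi_l$ that approximate every member of $\mathcal H$ within $\zeta_0$, and let $W=(\psi_l(G_j))_{j,l}$. Then $C_P\le\rho\sum_l\operatorname{Lip}(\psi_l)^2$, which does not depend on $d_x$.

By the Schur product theorem, every entrywise power of $R$ of order at least one is bounded above by $\rho I$. Expanding the approximation errors $e_j$ in Hermite polynomials therefore gives

$$\mathbb E\Big(\sum_j\theta_je_j(G_j)\Big)^2\le\rho\beta^2\zeta_0^2 .$$

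Hence $\zeta$ can be made arbitrarily small, uniformly in $d_x$.

By Helly's theorem and uniform integrability, $\mathcal H$ may contain all mean-zero monotone functions with a given $L^q$ bound. This covers nonparametric monotone additive models, and linear models with binary or heavy-tailed covariates whose standardized $q$th moments are bounded. It may also contain the centered powers $|t|^p$, which give the folded-normal models used in the experiments of [1].

**Small classes.** Suppose that, for each $\zeta>0$, the classes $\mathcal F$ have $\zeta$-nets in $L^2$ of uniformly bounded size. Let $K_T$ be the projection onto the span of such a net. Then directly $\operatorname{dep}(u;T)\le2\|u\|_2\le2\|K_Tu\|_2+4\zeta$.

**A family for which the condition fails.** Let $G_1,G_2,\dots$ be independent standard Gaussians. Let $S$ be bounded and independent of them, with $|S|$ nonconstant. The functions $u_j=SG_j$ are orthogonal, and all pairs have the same non-product law. Condition (d) therefore fails for any family whose classes contain arbitrarily many of them. This happens for linear models whose covariates share a random scale, and for models in which one covariate interacts with many others. By Theorem 3, in such symmetric classes an efficient predictor with pooled leave-one-out residuals can be beaten by a fixed margin on a newsvendor problem.
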